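# Reading Dependencies between a Pair and a Set of Variables from a Gaussian Graphical Model Is Complete for the Universal Theory of the Reals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the dependencies that are shared by all the regular Gaussian distributions with a given minimal undirected independence map $G$. We prove that recognizing them is complete for the universal theory of the reals, and hence coNP-hard. This holds already for the marginal dependence between a pair of variables and a set of variables, in graphs of maximum degree four, and even if the signs of the partial correlations are known. The problem remains coNP-hard for graphs of bounded treewidth. We also prove, with no complexity assumption, that no criterion definable in monadic second-order logic is sound and complete for these dependencies. The threshold is sharp, because the dependencies between a single variable and a set admit a simple graphical criterion. The main step is a universality theorem: through positive definiteness, a graph and one marginal independence can impose any finite system of strict integer polynomial inequalities on positive ratios of regression coefficients.

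**Keywords:** graphical models, Gaussian distributions, reading dependencies, faithfulness, existential theory of the reals

## 1. Introduction

The minimal undirected independence (MUI) map $G$ of a probability distribution carries two kinds of information. Its missing edges imply independencies, which are read by vertex separation. Its edges imply dependencies, which are harder to read because the contributions of different paths may cancel. Bouckaert (1995) gives a criterion for reading dependencies when the distribution is a graphoid. Peña et al. (2009) give a stronger one, called *con*, for graphoids that satisfy weak transitivity. It is based on unique paths, runs in polynomial time, and is complete for a certain system of derivation rules.

What a user of $G$ would like to have, however, is every dependence that $G$ guarantees. Peña et al. (2009) raise this stronger notion of completeness as an open problem for weakly transitive graphoids. For regular Gaussian distributions, the family used in their application to gene networks, their Example 4 shows that *con* misses some guaranteed dependencies. This leaves the question of what the right criterion for Gaussian graphical models is. For forests, lack of separation is the answer (Becker et al., 2000). One may hope that some refinement of path counting works for all graphs.

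In this paper, we show that it does not, and we locate the point where the problem becomes hard. Say that $G$ *forces* $\mathbf X \not\perp \mathbf Y|\mathbf Z$ when this dependence holds in every regular Gaussian distribution whose MUI map is $G$. We prove the following, where the size of $\mathbf Y$ is unrestricted.

- If $|\mathbf X|=1$, then the forced dependencies can be read by a graphical criterion in polynomial time (Theorem 3). This is the elementary side of the threshold.
- If $|\mathbf X|=2$, then recognizing them is complete for $\forall\mathbb R$, the universal theory of the reals. This is so even if $\mathbf Z=\emptyset$, $G$ has maximum degree four, and the signs of the edges are given (Theorem 8). This is our main result.
- If $|\mathbf X|=2$, then the problem is coNP-hard on graphs of bounded treewidth (Theorem 9). Moreover, no sound and complete criterion can be stated in monadic second-order logic (Theorem 10). This logic can express vertex separation, *con*, and the criterion in Theorem 3.
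- If $|\mathbf X|=3$, then the problem is $\forall\mathbb R$-complete even for decomposable graphs, and refuting a dependence may require an irrational covariance matrix. The latter never happens for $|\mathbf X|\le 2$ (Theorems 11 and 12).

The closest earlier result is due to Boege (2021), who proves that deciding the validity of an arbitrary inference rule for Gaussian conditional independence is $\forall\mathbb R$-complete. Our problem is a narrow special case: the only information available is one undirected graph, and the query is one marginal dependence of two variables on a set. Boege encodes polynomial equations by incidences in the projective plane, and thereby forces irrational covariances. Theorem 11 shows that this cannot be done when $|\mathbf X|=2$. We obtain the arithmetic from positive definiteness instead.

Section 2 fixes the notation. Section 3 restates the problem in terms of regression coefficients. Sections 4 and 5 treat one variable and two variables, respectively. Section 6 derives the results on treewidth and definability, and Section 7 those on rationality and decomposable graphs. Section 8 discusses related work and open problems.

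## 2. Preliminaries

Let $\mathbf U$ be a finite set of real random variables, which are also the nodes of an undirected graph (UG) $G$. Juxtaposition of sets denotes union. Throughout, $\mathbf X$, $\mathbf Y$ and $\mathbf Z$ are disjoint subsets of $\mathbf U$, and the first two are non-empty. A symmetric matrix indexed by $\mathbf U$ *has graph* $G$ when its non-zero off-diagonal entries are exactly those that correspond to edges of $G$. We write $K_{\mathbf S}$ for the principal submatrix of $K$ on $\mathbf S$.

A regular Gaussian distribution has a positive definite covariance matrix $\Sigma$ and concentration matrix $K=\Sigma^{-1}$. Its MUI map is the graph of $K$. Furthermore, $\mathbf X\perp\mathbf Y|\mathbf Z$ holds iff the $\mathbf X\times\mathbf Y$ block of $(K_{\mathbf U\setminus\mathbf Z})^{-1}$ is zero (Lauritzen, 1996). The statement $con(\mathbf X,\mathbf Y|\mathbf Z)$ of Peña et al. (2009) means that some $X\in\mathbf X$ and $Y\in\mathbf Y$ are joined by exactly one path that avoids the other nodes of $\mathbf{XYZ}$.

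The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding an existential first-order sentence over the reals. The class $\forall\mathbb R$ consists of their complements. It is known that $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$ (Canny, 1988; Shor, 1991). We use the following two $\exists\mathbb R$-complete problems.

- *Quadratic equations.* Decide whether a system of polynomial equations of degree at most two with integer coefficients has a real solution (see Schaefer and Štefankovič, 2017).
- *Simple order types.* Given an orientation, clockwise or counterclockwise, for every triple of $n$ labelled points, decide whether there are points in the plane with these orientations (Mnëv, 1988; Shor, 1991; see Matoušek, 2014).

We also use a standard fact about quadratic forms on a finite-dimensional real space.

**(F)** If $q_0$ is positive semidefinite and $q_1$ is positive definite on the null space of $q_0$, then $\tau q_0+q_1$ is positive definite for all large $\tau$.

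Indeed, $q_0$ has a positive lower bound on the compact part of the unit sphere where $q_1\le0$. In particular, if a principal submatrix of a symmetric matrix is positive definite, then the whole matrix becomes positive definite when the other diagonal entries are made large enough.

## 3. Gaussian Witnesses

A dependence fails to be forced when some distribution violates it. In this section, we describe such distributions geometrically.

**Definition 1** *A witness for $\mathbf X\perp\mathbf Y|\mathbf Z$ in $G$ is a positive definite matrix with graph $G$ that is the concentration matrix of a Gaussian distribution in which $\mathbf X\perp\mathbf Y|\mathbf Z$ holds.*

Thus, $G$ forces $\mathbf X\not\perp\mathbf Y|\mathbf Z$ iff there is no witness. The independence only involves $K_{\mathbf U\setminus\mathbf Z}$. By (F), every positive definite matrix with graph $G-\mathbf Z$ extends to one with graph $G$. We can therefore delete $\mathbf Z$ from the graph, and we assume $\mathbf Z=\emptyset$ in all the proofs.

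Let $\mathbf X=\{X_1,\dots,X_k\}$, and let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$. Given a symmetric matrix $K$, consider the following equations in vectors $\beta_V\in\mathbb R^k$, one vector for each $V\in\mathbf U$:

$$\beta_{X_i}=e_i\quad(1\le i\le k),\qquad\qquad \sum_{W\in\mathbf U}K_{VW}\,\beta_W=0\quad(V\notin\mathbf X).\tag{1}$$

**Lemma 2** *Let $K$ be a symmetric matrix with graph $G$.*

*(i) If $K$ is positive definite, then (1) has a unique solution, in which $\beta_V$ is the vector of coefficients of the regression of $V$ on $\mathbf X$. Moreover, $K$ is a witness for $\mathbf X\perp\mathbf Y|\emptyset$ iff $\beta_Y=0$ for all $Y\in\mathbf Y$.*

*(ii) Suppose that (1) has a solution that vanishes on $\mathbf Y$, and that $K$ is positive definite on $\{V\notin\mathbf X:\beta_V\ne0\}$. Then, increasing the other diagonal entries turns $K$ into a witness with these regression vectors.*

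**Proof** (i) Since $K\Sigma$ is the identity, the rows of $\Sigma_{\mathbf U,\mathbf X}(\Sigma_{\mathbf X})^{-1}$ solve (1). The solution is unique because $K_{\mathbf U\setminus\mathbf X}$ is invertible. It vanishes on $\mathbf Y$ iff $\Sigma_{\mathbf Y,\mathbf X}=0$.

(ii) Changing $K_{VV}$ does not affect (1) if $V\in\mathbf X$ or $\beta_V=0$. Apply (F) and then (i). ■

When $\mathbf X=\{A,B\}$, the regression vectors lie in the plane. The *slope* of a non-zero vector $(p,q)$ is $q/p\in\mathbb R\cup\{\infty\}$. Thus, $\beta_A$ has slope $0$ and $\beta_B$ has slope $\infty$. If a node of $\mathbf Y$ has exactly two neighbors then, in any witness, their vectors are non-zero multiples of each other by (1). So $\mathbf Y$ can impose equalities between slopes. The next example shows that positive definiteness imposes inequalities.

**Example 1** *Let $G$ consist of the paths $A-P-Q-B$ and $A-P'-Q'-B$, a node $Y_1$ adjacent to $P$ and $Q'$, and a node $Y_2$ adjacent to $Q$ and $P'$. The statement $con(AB,Y_1Y_2|\emptyset)$ fails, as each of the four relevant pairs is joined by two paths. Nevertheless, $G$ forces $AB\not\perp Y_1Y_2|\emptyset$. To see it, suppose that $K$ is a witness. Solving (1) at $P$ and $Q$ shows that their slopes are finite and non-zero, and that*

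$$\frac{\text{slope of }\beta_P}{\text{slope of }\beta_Q}=\frac{K_{PQ}^2}{K_{PP}K_{QQ}}\in(0,1).$$

*The corresponding ratio for $P'$ and $Q'$ also lies in $(0,1)$. However, $Y_1$ and $Y_2$ make the two ratios reciprocal.*

## 4. Reading the Dependencies of a Single Variable

If $|\mathbf X|=1$, then the regression vectors are numbers, and only their support matters. Call $\mathbf S\subseteq\mathbf U\setminus\mathbf Z$ a *fort* when no node outside $\mathbf{SZ}$ has exactly one neighbor in $\mathbf S$. The notion and the argument below are adapted from the theory of zero forcing (AIM Minimum Rank–Special Graphs Work Group, 2008; Barioli et al., 2010; Fast and Hicks, 2018).

**Theorem 3** *An UG $G$ forces $X\not\perp\mathbf Y|\mathbf Z$ iff no connected fort contains $X$ and is disjoint from $\mathbf Y$. This can be decided in $O(n(e+n))$ time for $n$ nodes and $e$ edges.*

**Proof** Given a witness, let $\mathbf S=\{V:\beta_V\neq0\}$. This set contains $X$ and is disjoint from $\mathbf Y$. It is a fort, because (1) would fail at an outside node with exactly one neighbor in $\mathbf S$. If a connected component $\mathbf C$ of $\mathbf S$ did not contain $X$, then (1) would give $K_{\mathbf C}\beta_{\mathbf C}=0$, contradicting positive definiteness.

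Conversely, let $\mathbf S$ be such a fort and let $\beta$ be its indicator function. Take $K_{\mathbf S}$ to be the Laplacian matrix of the subgraph induced by $\mathbf S$. Its rows sum to zero, and it is positive definite on $\mathbf S\setminus X$ because $\mathbf S$ is connected. If $V\notin\mathbf S$ has $d\geq2$ neighbors in $\mathbf S$, give those $d$ edges the entries $1,\dots,1,1-d$. Give all the remaining edges the entry $1$. Then (1) holds, and Lemma 2(ii) yields a witness.

For the algorithm, start with the component $\mathbf S$ of $X$ in $G-\mathbf{YZ}$. It contains every fort of the required kind. If some node outside $\mathbf{SZ}$ has exactly one neighbor $W$ in $\mathbf S$, then none of these forts contains $W$. In that case, report the dependence if $W=X$, and otherwise replace $\mathbf S$ with the component of $X$ in $\mathbf S\setminus W$ and repeat. If there is no such node, then $\mathbf S$ itself is a fort of the required kind. There are at most $n$ rounds, each taking $O(e+n)$ time. ■

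## 5. Reading the Dependencies of a Pair of Variables

In this section, $\mathbf X=\{A,B\}$. We first find two small graphs in which positive definiteness compares and adds slopes. We then connect copies of them, and finally we derive multiplication.

**Definition 4** *A gadget is an UG whose nodes are divided into fixed and free nodes and have labels in $\mathbb R\cup\{\infty\}$. A node $V$ with a finite label $s$ has the vector $\beta_V=(1,s)$, and one with the label $\infty$ has the vector $(0,1)$. A stress is a symmetric matrix $\Omega$ that has the gadget as its graph and satisfies $\sum_W\Omega_{VW}\beta_W=0$ for every node $V$. The gadget is stable when it has a stress that is positive definite on the free nodes.*

Stress matrices come from rigidity theory (Connelly, 1982). Stability does not change if each vector is replaced by a non-zero multiple, because the rows and columns of $\Omega$ can be rescaled accordingly. Nor does it change if the two coordinates of all the vectors are exchanged. Hence, replacing every label by its reciprocal preserves stability, where $0$ and $\infty$ are reciprocal.

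For non-zero reals $a,b,m,x,y,z$, we define two gadgets.

- $Ord(a,b)$ is the cycle $O-P-Q-H-O$, where $O,P,Q,H$ have the labels $0,a,b,\infty$. The fixed nodes are $O$ and $H$.
- $Sum(m,x,y,z)$ is the cycle $O-M-P-Q-T-O$, where $O,M,P,Q,T$ have the labels $0,m,y,z,x$, together with a node $H$ that has the label $\infty$ and is adjacent to $P$ and $Q$. The fixed nodes are $O$, $T$ and $H$.

In both gadgets, the fixed nodes have degree two and the free nodes have degree at most three.

**Lemma 5** *$Ord(a,b)$ is stable iff $a(b-a)>0$. $Sum(m,x,y,z)$ is stable iff*

$$m(y-m)(z-x)(z-x-y)>0.\tag{2}$$

**Proof** We first describe the stresses of either gadget. Let $p_V$ be the label of $V$. For each edge $V-W$ not incident to $H$, let $c_{VW}=-\Omega_{VW}$. The two coordinates of the stress equation at $V\ne H$ are equivalent to

$$\Omega_{VV}=\sum_W c_{VW},\qquad\qquad\Omega_{VH}=\sum_Wc_{VW}(p_W-p_V),\tag{3}$$

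where $W$ ranges over the neighbors of $V$ other than $H$. The first coordinate of the equation at $H$ says that $\sum_{V\ne H}\Omega_{VH}=0$, which follows from (3). The second coordinate just determines $\Omega_{HH}$. Therefore, a stress amounts to a choice of non-zero weights $c_{VW}$ for which the second sum in (3) is non-zero exactly at the neighbors of $H$. On a vector $g$ that vanishes at the fixed nodes, its quadratic form is $\sum c_{VW}(g_V-g_W)^2$, summed over the edges not incident to $H$.

Consider $Ord(a,b)$. The condition at $P$ is $c_{OP}\,a=c_{PQ}(b-a)$. It implies $\Omega_{OH}=-\Omega_{QH}=c_{OP}\,a\ne0$. The form on the free nodes is $c_{OP}g_P^2+c_{PQ}(g_P-g_Q)^2$, which is positive definite iff both weights are positive. Such weights exist iff $a(b-a)>0$.

Consider $Sum(m,x,y,z)$. The conditions at $M$, $O$ and $T$ say that, for some $f\neq0$,

$$f=c_{OM}\,m=c_{MP}(y-m)=-c_{OT}\,x=-c_{TQ}(z-x).$$

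In particular, a stress can only exist if $y\ne m$ and $z\ne x$. Moreover, $\Omega_{PH}=-\Omega_{QH}=c_{PQ}(z-y)-f$. The form on the free nodes is

$$c_{PQ}(g_P-g_Q)^2+f\left(\frac{g_M^2}{m}+\frac{(g_M-g_P)^2}{y-m}-\frac{g_Q^2}{z-x}\right).$$

Its restriction to the plane $g_P=g_Q$ has, in the coordinates $(g_M,g_P)$, the determinant

$$\frac{f^2\,(z-x-y)}{m(y-m)(z-x)}.$$

So stability implies (2). Conversely, if (2) holds, then the restriction is definite. It is positive definite when $f$ has the sign of $y/(m(y-m))$. By (F), the whole form is then positive definite for large $c_{PQ}$. Large $c_{PQ}$ also ensures that $\Omega_{PH}\ne0$. ■

The *mirror* of a gadget is obtained by exchanging the labels $0$ and $\infty$. By the observation after Definition 4, it is stable iff the reciprocals of the other labels satisfy the condition in Lemma 5.

We call *system* a finite list of constraints on positive real variables, each having one of the forms

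$$z>x+y,\qquad z<x+y,\qquad \frac1z>\frac1x+\frac1y,\qquad\frac1z<\frac1x+\frac1y.\tag{4}$$

The variables in a constraint need not be distinct. Given a witness, let $r(V)$ denote the absolute value of the slope of $\beta_V$.

**Lemma 6** *From a system $\Phi$ one can construct in polynomial time an UG $G$ of maximum degree at most four, with nodes $A$ and $B$, a set $\mathbf Y$, and a node $R_s$ for every variable $s$, such that the following holds. In every witness for $AB\perp\mathbf Y|\emptyset$, both coordinates of each $\beta_{R_s}$ are non-zero. The tuples $(r(R_s))_s$ that arise from the witnesses are exactly the solutions of $\Phi$.*

**Proof** We construct $G$ in four steps. The labels are now symbols, namely $0$, $\infty$ and names of variables.

1. *Gadgets.* For each constraint, create disjoint gadgets as follows, where $m$ and $z'$ are new variables.
   - For $z>x+y$, create $Ord(m,y)$, $Ord(x,z)$, $Ord(y,z)$ and $Sum(m,x,y,z)$.
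   - For $z<x+y$, create $Ord(y,m)$, $Ord(x,z')$, $Ord(y,z')$, $Ord(z,z')$ and $Sum(m,x,y,z')$.
   - For the two reciprocal forms, create the mirrors of the respective gadgets.
2. *Roots.* Create $R_0=A$ and $R_\infty=B$, with the labels $0$ and $\infty$. For each variable $s$, old or new, create a triangle whose nodes have the labels $0$, $s$ and $\infty$. The node labelled $s$ is $R_s$. The other two, $O_s$ and $H_s$, count as fixed nodes.
3. *Rails.* For each label $s$, create a path that starts at $R_s$ and has one new node for every fixed node labelled $s$. Join each new node to its fixed node, and give it the label $s$.
4. *Reference paths.* For each label $s$, create another path that starts at $R_s$ and has one new node $V^*$ for every node $V\ne R_s$ that received the label $s$ in steps 1–3. Give $V^*$ the label $s$, and create a node adjacent only to $V$ and $V^*$. These last nodes form $\mathbf Y$.

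The root of a variable has two neighbors in its triangle and at most one on each of its two paths. A fixed node has two neighbors in its gadget or triangle, one on a rail and one in $\mathbf Y$. Every other node has at most three neighbors outside $\mathbf Y$ and at most one in $\mathbf Y$. So the maximum degree is at most four. The size of $G$ is linear in the number of constraints and variables.

For positive values of the variables, Lemma 5 shows that a constraint holds iff its new variables can be given positive values that make all its gadgets stable. In the first case, the $Ord$ gadgets give $m<y$ and $x,y<z$, and then (2) reads $z>x+y$. In the second case, they give $y<m$ and $\max(x,y,z)<z'$, and then (2) reads $z'<x+y$. The mirrors express the same conditions for the reciprocals.

*From a witness to a solution.* Let $K$ be a witness, and let $\mathbf P$ be the reference path of a label $s$ without its root. The neighbors of $\mathbf P$ other than $R_s$ are in $\mathbf Y$. Hence, (1) gives

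$$\beta_{\mathbf P}=-(K_{\mathbf P})^{-1}K_{\mathbf P,R_s}\,\beta_{R_s},$$

where only the first entry of $K_{\mathbf P,R_s}$ is non-zero. Since $K_{\mathbf P}$ is tridiagonal, the entry $(j,1)$ of its inverse is, up to sign, the product of the first $j-1$ off-diagonal entries, times the principal minor on the nodes after the $j$-th, divided by $\det K_{\mathbf P}$. This is non-zero. So every vector on $\mathbf P$ is a non-zero multiple of $\beta_{R_s}$. By (1) at the nodes of $\mathbf Y$, the same is true of the vector of every node labelled $s$.

In particular, the nodes labelled $0$ and $\infty$ carry non-zero multiples of $e_1$ and $e_2$, respectively. For a variable $s$, Equation (1) at $R_s$ now says that a multiple of $\beta_{R_s}$ equals a combination of $e_1$ and $e_2$ with two non-zero coefficients. Thus, both coordinates of $\beta_{R_s}$ are non-zero. Give $s$ the slope of this vector as its value.

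Restrict $K$ to a gadget. The only outside neighbor of a free node is in $\mathbf Y$, so the stress equation holds at that node. A fixed node has in addition a neighbor on a rail, whose vector is parallel to its own. So the stress equation holds there after changing the diagonal entry. The block on the free nodes is unchanged, and it is positive definite. Hence, every gadget is stable.

The values of the variables may be negative. However, the $Ord$ gadgets of a constraint give all its variables, old and new, the same sign. The conditions in Lemma 5 do not change when all these signs are reversed. Therefore, the absolute values $r(R_s)$ solve $\Phi$.

*From a solution to a witness.* Take a solution of $\Phi$, and extend it to the new variables so that all the gadgets are stable. Give the labelled nodes their vectors as in Definition 4, and give the nodes of $\mathbf Y$ the zero vector. Choose for each gadget a stress that is positive definite on its free nodes, and let $q_1$ be the sum of their quadratic forms. Let

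$$q_0(g)=\sum_{V-W}(g_V-g_W)^2+\sum_s\,(g_{R_s}-g_{O_s}-s\,g_{H_s})^2.$$

The first sum runs over the edges created in steps 3 and 4 that have no end in $\mathbf Y$, and the second over the variables.

For $\tau>0$, let $K_{\mathbf U\setminus\mathbf Y}$ be the matrix of $\tau q_0+q_1$. Every edge of $G-\mathbf Y$ belongs to exactly one gadget or one term of $q_0$, so this matrix has graph $G-\mathbf Y$. It annihilates both coordinates of $\beta$, because every stress does and every squared linear form in $q_0$ vanishes on them. Give the two edges at each node of $\mathbf Y$ the entries $1$ and $-1$. Then, $K$ has graph $G$ and (1) holds.

Suppose that $g_A=g_B=0$ and $q_0(g)=0$. Then $g$ vanishes on the rails, reference paths and fixed nodes labelled $0$ or $\infty$. By the second sum, it vanishes on all the roots. Hence, it vanishes on all the rails, reference paths and fixed nodes. So $g$ is supported on the free nodes, where $q_1$ is positive definite. By (F), $K$ is positive definite on $\mathbf U\setminus AB\mathbf Y$ for large $\tau$. Lemma 2(ii) gives a witness with $r(R_s)=s$ for every variable $s$. ■

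We now show that the four constraints in (4) generate all strict polynomial inequalities.

**Theorem 7** *Let $F_1,\dots,F_l$ be polynomials in $n$ variables with integer coefficients. One can construct in polynomial time an UG $G$ of maximum degree at most four, with nodes $A,B,W_0,\dots,W_n$ and a set $\mathbf Y$, such that the values of*

$$\left(\frac{r(W_1)}{r(W_0)},\dots,\frac{r(W_n)}{r(W_0)}\right)$$

*over all the witnesses for $AB\perp\mathbf Y|\emptyset$ form exactly the set $\{t\in(0,\infty)^n: F_1(t)>0,\dots,F_l(t)>0\}$.*

**Proof** Reserve a variable $u$. The constraints in (4) are invariant under a common positive scaling of the variables, so we may normalize $u=1$. Call a relation on positive reals *encodable* when it is a projection of the set of solutions with $u=1$ of some system. Conjunctions and projections of encodable relations are encodable. Call a positive function $F$ encodable when both $z<F$ and $z>F$ are.

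The variables and the constant $1$ are encodable, because $a<b$ iff $b>a+t$ for some positive $t$. The functions $x+y$ and $h(x,y)=(1/x+1/y)^{-1}$ are encodable by (4). We also have two closure properties.

- If $F$ and $F'$ are encodable, then so is the relation $F<F'$, since it says that $F<t<F'$ for some $t$.
- Let $F$, $F'$ and $F''$ be encodable, with $F$ continuous and increasing in each argument. Then $F(F',F'')$ is encodable. Indeed, $z<F(F',F'')$ iff $z<F(t',t'')$ for some $t'<F'$ and $t''<F''$, and likewise with all the inequalities reversed. The same applies if $F$ has one argument.

Next, we use the following form of Hua's identity:

$$h(s^2,s)+h(s,1)=\frac{s^2}{s+1}+\frac{s}{s+1}=s.$$

Since $h$ is strictly increasing in its first argument,

$$z<s^2\iff h(z,s)+h(s,1)<s,$$

and likewise for $>$. So squaring is encodable. Then, so is multiplication, because

$$z<xy\iff z+z+x^2+y^2<(x+y)^2,$$

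and likewise for $>$. Each of $z<xy$ and $z>xy$ is thus encoded by a system of constant size.

Write $F_i=F_i^+-F_i^-$, where both parts have non-negative coefficients and a positive constant term. Each part is computed from $1,t_1,\dots,t_n$ by a circuit of additions and multiplications of polynomial size, in which the coefficients are built by doubling and adding one. Introduce a variable for each gate. In the circuit for $F_i^+$, require it to be smaller than the sum or product of the variables for its inputs. In the circuit for $F_i^-$, require it to be larger. Finally, require the output variable of $F_i^-$ to be smaller than that of $F_i^+$. By monotonicity and continuity, these requirements can be met iff $F_i^-(t)<F_i^+(t)$.

Apply Lemma 6 to the resulting system, and let $W_0=R_u$ and $W_j=R_{t_j}$. ■

**Theorem 8** *Deciding whether an UG $G$ forces $\mathbf X\not\perp\mathbf Y|\mathbf Z$ is $\forall\mathbb R$-complete. It remains so when $|\mathbf X|=2$, $\mathbf Z=\emptyset$ and $G$ has maximum degree at most four. Under the same restrictions, it is also $\forall\mathbb R$-complete when the input prescribes the sign of the partial correlation on every edge, and only the distributions with these signs are considered.*

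**Proof** After deleting $\mathbf Z$, a witness exists iff there are real square matrices $K$, $L$ and $\Sigma$ such that $K=LL^T$, $K\Sigma$ is the identity, $K$ has graph $G$, and $\Sigma_{\mathbf X,\mathbf Y}=0$. This is an existential sentence of polynomial size, and sign conditions can be added to it. So both problems are in $\forall\mathbb R$.

For hardness, take an instance of the simple order type problem. Each prescribed orientation is a strict quadratic inequality in the coordinates of the points. Translations preserve orientations, so we may require all the coordinates to be positive. Theorem 7 gives a graph that has a witness iff the order type is realizable. That is, the graph forces the dependence iff the order type is not realizable.

For the version with signs, it suffices to check that the signs of the off-diagonal entries of the witnesses built in Lemma 6 can be computed without knowing the solution. This is clear for the edges from steps 2–4. In an $Ord$ gadget, both weights are positive and $\Omega_{OH}>0>\Omega_{QH}$. In a $Sum$ gadget, $f$ has the sign of $y-m$, which is determined by the form of the constraint. The label of $Q$ exceeds those of $T$ and $P$, and $c_{PQ}$ is large and positive. These facts determine the signs of all the weights, and they give $\Omega_{PH}>0>\Omega_{QH}$. Passing to a mirror rescales the rows and columns by positive factors, so it preserves the signs. ■

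Consequently, no sound and complete criterion for Gaussian graphical models runs in polynomial time unless $\mathrm P=\mathrm{NP}=\exists\mathbb R$. Unless $\mathrm{NP}=\mathrm{coNP}$, it is not even possible to support every forced dependence by a certificate of polynomial size that can be checked in polynomial time, such as a collection of paths or a short derivation from axioms. The witnesses can be long too.

**Example 2** *Apply Theorem 7 to $t_1>2$ and $t_{i+1}>t_i^2$ for $1\le i<n$. The graph has $O(n)$ nodes and does not force the dependence. However, every witness has $r(W_n)/r(W_0)>2^{2^{n-1}}$. This ratio is a fixed rational function of seven entries of $\Sigma$. So any rational covariance matrix that refutes the dependence has an entry that takes $\Omega(2^n)$ bits to write as a fraction.*

## 6. Limits of Graphical Criteria

Many hard problems about graphical models become easy on graphs of bounded treewidth. We show that this one does not. We then show that it has no graphical solution in a precise logical sense.

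Both proofs use a particular layout of the graph in Lemma 6. Assign the triangle of each variable to the first constraint in which the variable occurs. The *block* of a constraint consists of its gadgets, its triangles, and all the nodes created for them in steps 3 and 4, including those created in step 4 for its rail nodes. Put $A$ and $B$ in the first block. Let every rail and every reference path visit the blocks in the order of the constraints.

The blocks have bounded size, and the only edges between different blocks lie on rails and reference paths. Say that a system has *width* at most $w$ when, wherever the list is cut, at most $w$ variables occur on both sides. Then at most $2(w+2)$ edges cross each cut between consecutive blocks. Hence, the treewidth of $G$ is bounded in terms of $w$.

**Theorem 9** *There is a constant $k$ such that deciding whether $G$ forces $\mathbf X\not\perp\mathbf Y|\emptyset$ is coNP-hard for $|\mathbf X|=2$ and graphs of maximum degree at most four and treewidth at most $k$.*

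**Proof** We use the NP-complete subset sum problem (Garey and Johnson, 1979): given positive integers $a_1,\dots,a_n,b$ in binary, decide whether some of the $a_i$ add up to $b$. Let $N=\sum_ia_i$, and consider the inequalities

$$|4N(t_i-1)(t_i-2)|<1\quad(1\le i\le n),\qquad\qquad\Big|\sum_ia_it_i-N-b\Big|<\frac12 .$$

A subset with sum $b$ gives a solution, with $t_i=2$ for its members and $t_i=1$ otherwise. Conversely, take any solution. One of $|t_i-1|$ and $|t_i-2|$ is at least $1/2$, so the other is less than $1/(2N)$. Rounding each $t_i$ to $1$ or $2$ therefore changes $\sum_ia_it_i$ by less than $1/2$. The rounded sum is an integer, so it equals $N+b$, and the indices rounded to $2$ give a subset with sum $b$.

Encode the inequalities as in the proof of Theorem 7, treating $i=1,\dots,n$ in turn and building each integer constant anew when it is needed. At any point, it suffices to keep $u$, the current $t_i$, a lower and an upper bound for the partial sum, and a bounded number of auxiliary variables. So the system has bounded width, and Lemma 6 completes the reduction. ■

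A criterion is *definable in monadic second-order logic* when it is given by a fixed formula in $\mathbf X$, $\mathbf Y$ and $\mathbf Z$. The formula may use incidence, membership, equality and Boolean connectives, and it may quantify over nodes, edges, sets of nodes and sets of edges. We also allow it to test the size of a set modulo a fixed integer. Such formulas can speak about paths, uniqueness of paths, cycles, separators and forts. They can also express NP-complete properties, such as three-colorability.

We need the following consequence of the recognizability theorem of Courcelle (1990). Fix a formula and an integer $k$. Consider graphs with marked node sets and $k$ numbered boundary nodes, and glue two such graphs by identifying their boundary nodes. Then, these graphs fall into finitely many classes, such that replacing one of the two glued graphs by another of the same class never changes the truth of the formula.

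**Theorem 10** *No criterion definable in monadic second-order logic holds exactly when $G$ forces $\mathbf X\not\perp\mathbf Y|\mathbf Z$. This remains true for $|\mathbf X|=2$, $\mathbf Z=\emptyset$, and graphs of maximum degree at most four and treewidth at most some constant.*

**Proof** For $i,j\ge2$, consider the systems

$$\Phi_i:\quad a_2>u+u,\quad a_3>a_2+u,\quad\dots,\quad a_i>a_{i-1}+u,$$

$$\Psi_j:\quad b_2<u+u,\quad b_3<b_2+u,\quad\dots,\quad b_j<b_{j-1}+u,$$

where $a_i$ and $b_j$ are the same variable $t$. Given $u$ and $t$, the first system can be satisfied iff $t>iu$, and the second iff $t<ju$. Let $G_{ij}$ be the graph constructed from $\Phi_i$ followed by $\Psi_j$. This list has width at most three. By Lemma 6, $G_{ij}$ forces $AB\not\perp\mathbf Y|\emptyset$ iff $i\ge j$.

The two systems share only the labels $0$, $\infty$, $u$ and $t$. For each of these labels, take the last node of its rail and the last node of its reference path within the blocks of $\Phi_i$. Then $G_{ij}$ is obtained by gluing, along these eight nodes, a graph that depends only on $i$ and a graph that depends only on $j$.

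Suppose that a formula as in the statement exists. Then the first graphs for some $i<i'$ are in the same class. So the formula has the same truth value on $G_{ii'}$ and $G_{i'i'}$. However, the latter forces the dependence and the former does not. ■

## 7. Rational Witnesses and Decomposable Graphs

Theorem 7 produces inequalities but not polynomial equations. The next theorem shows that this is unavoidable for two variables.

**Theorem 11** *If $|\mathbf X|\le2$ and there is a witness for $\mathbf X\perp\mathbf Y|\mathbf Z$ in $G$, then there is one with rational entries.*

**Proof** For $|\mathbf X|=1$, the witness in the proof of Theorem 3 can be taken rational. Let $|\mathbf X|=2$, and let $K$ be a witness with vectors $\beta$. Choose rational vectors $\beta'$ close to $\beta$ that agree with it on $\mathbf X$ and have the same zero vectors and the same parallel pairs. To do so, perturb one direction for each class of parallel vectors, and then the scalar multiples within the class. We construct a rational $K'$ close to $K$ that satisfies (1) with $\beta'$.

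For each edge whose ends have linearly independent vectors, let $f_{VW}=K_{VW}\det(\beta_V,\beta_W)$. Then $f_{VW}=-f_{WV}$, and (1) gives $\sum_Wf_{VW}=0$ for $V\notin\mathbf X$. These linear equations have integer coefficients, so they have a rational solution $f'$ arbitrarily close to $f$. On these edges, put $K'_{VW}=f'_{VW}/\det(\beta'_V,\beta'_W)$.

If $\beta_V=0$, then (1) at $V$ is a linear system in the entries that join $V$ to its neighbors with non-zero vectors. These entries affect no other equation. The system has the same rank for $\beta'$ as for $\beta$, so for $\beta'$ it has a rational solution close to the old one. Approximate by rationals the entries on all the other edges, and the diagonal entries at $\mathbf X$ and at the nodes with zero vectors.

Finally, let $V\notin\mathbf X$ have $\beta_V\ne0$. Since $\sum_Wf'_{VW}=0$, the vector $\sum_{W\ne V}K'_{VW}\beta'_W$ is a multiple of $\beta'_V$. So there is a unique $K'_{VV}$ for which (1) holds at $V$. It is rational and close to $K_{VV}$. If all the approximations are fine enough, then $K'$ is positive definite and has graph $G$. It is a witness by Lemma 2(i). ■

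With three variables, the regression vectors are points of the projective plane, and the classical constructions of von Staudt become available, as in Mnëv (1988) and Boege (2021). They fit in a decomposable graph.

**Theorem 12** *Deciding whether $G$ forces $\mathbf X\not\perp\mathbf Y|\emptyset$ is $\forall\mathbb R$-complete for decomposable $G$ and $|\mathbf X|=3$. Moreover, some instances of this kind have a witness but no rational witness.*

**Proof** Membership follows from Theorem 8. For hardness, we first transform a system of quadratic equations into equations of the forms $ab=c$ and $a+b=1$ over the non-zero reals, with a distinguished variable $u=1$. Replace each unknown by a difference of squares of two non-zero unknowns. Rearrange each equation so that both sides are polynomials in these squares with non-negative coefficients and a positive constant term. Introduce a variable for each intermediate sum and product. All of these are positive. Express $x=y$ as $xu=y$, and express $x+y=z$ as $az=x$, $bz=y$, $a+b=1$ with new variables $a$ and $b$.

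Create a clique that contains $\mathbf X=\{X_1,X_2,X_3\}$, a node $O$, and three nodes $a_{12},a_{23},a_{13}$ for each variable $a$, including $u$. For each of the following triples, create a node of $\mathbf Y$ adjacent to exactly that triple:

1. $\{a_{ij},X_i,X_j\}$, for every node $a_{ij}$.
2. $\{a_{12},u_{23},a_{13}\}$ and $\{u_{12},a_{23},a_{13}\}$, for every variable $a$.
3. $\{O,u_{12},X_3\}$ and $\{O,u_{13},X_2\}$.
4. $\{a_{12},b_{23},c_{13}\}$ for every equation $ab=c$, and $\{O,a_{12},b_{13}\}$ for every equation $a+b=1$.

The graph consists of a clique and an independent set, so it is decomposable. In a witness, the three vectors of each triple satisfy a linear relation with three non-zero coefficients.

Suppose that there is a witness. By the first family, the vector of $a_{ij}$ is a non-zero multiple of $\alpha e_i-e_j$ for some $\alpha\ne0$, which we call the value of $a_{ij}$. Rescale the basis so that $u_{12}$ and $u_{23}$ have value $1$. The vectors

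$$\alpha e_1-e_2,\qquad\alpha'e_2-e_3,\qquad\alpha''e_1-e_3$$

are linearly dependent iff $\alpha''=\alpha\alpha'$. So, by the second family, the three nodes of each variable have a common value, which is $1$ for $u$. By the third family, $\beta_O$ is a non-zero multiple of $e_1-e_2-e_3$. This vector lies in the span of $ae_1-e_2$ and $be_1-e_3$ iff $a+b=1$. Hence, by the fourth family, the values solve the equations. Note that they are rational if the witness is rational.

Conversely, given a solution, let $\beta_{a_{ij}}=ae_i-e_j$ and $\beta_O=e_1-e_2-e_3$, and let $\beta$ vanish on $\mathbf Y$. Each triple then satisfies a relation with three non-zero coefficients. Use them as the entries on the edges of its node in $\mathbf Y$. Let $\mathbf W$ be the clique without $\mathbf X$, and let $\beta_{\mathbf W}$ be the matrix whose rows are the vectors of $\mathbf W$. It has no zero column. So we can choose a positive definite $K_{\mathbf W}$ such that neither $K_{\mathbf W}$ nor $K_{\mathbf W}\beta_{\mathbf W}$ has a zero entry, as this only excludes finitely many hyperplanes. Put $K_{\mathbf W,\mathbf X}=-K_{\mathbf W}\beta_{\mathbf W}$, and give the edges within $\mathbf X$ the entry $1$. Then (1) holds, and Lemma 2(ii) gives a witness.

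For the last statement, apply the construction to $t^2=2$. ■

## 8. Discussion

The independencies guaranteed by a Gaussian graphical model are read by vertex separation in linear time. We have shown that recognizing the dependencies it guarantees is as hard as deciding whether an arbitrary system of polynomial inequalities has no solution. In the gene networks considered by Peña et al. (2009), one can read everything that the graph implies about whether one gene depends on a group of genes. The same question for two genes is intractable in the worst case, even for sparse networks with known signs. Thus, the incompleteness of *con* for Gaussian distributions cannot be repaired by a better criterion of the same logical kind.

Our results transfer to the covariance graphs studied by Peña (2013), where $G$ is the graph of $\Sigma$ rather than of $K$. Indeed, $\mathbf X\perp\mathbf Y|\mathbf Z$ holds iff the $\mathbf X\times\mathbf Y$ block of $(\Sigma_{\mathbf{XYZ}})^{-1}$ is zero. So $G$ forces $\mathbf X\not\perp\mathbf Y|\mathbf Z$ as a covariance graph iff it forces $\mathbf X\not\perp\mathbf Y|\mathbf U\setminus\mathbf{XYZ}$ as a MUI map.

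Several works besides Boege (2021) are related to ours. Sullivant (2009) shows that Gaussian conditional independence has no finite complete characterization. Neither of these two results restricts the premises to those supplied by one graph. Boege et al. (2023) study Gaussian distributions with prescribed zeros in both the concentration and the covariance matrix. Our witnesses are of this kind, with the prescribed covariance zeros confined to one off-diagonal block with two rows in Section 5. Drton et al. (2024) study the independencies that follow from a Gaussian directed acyclic graph model and one additional independence between two variables. Finally, it is known in rigidity theory that the universal rigidity of a framework on a line depends on more than the order of its points (Chen et al., 2022). Lemma 5 uses a phenomenon of the same nature to obtain an exact additive inequality.

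Some questions are not addressed here. In all our hard instances $\mathbf Y$ is large, and we do not know the complexity of the problem when $|\mathbf X|$ and $|\mathbf Y|$ are both bounded by a constant and at least two. Example 1 shows that positive definiteness already matters there. For $|\mathbf X|=2$, we have not determined the complexity on planar graphs, on graphs of maximum degree three, or on decomposable graphs. Lastly, our theorems concern Gaussian distributions, and they do not determine the dependencies shared by the larger class of all weakly transitive graphoids.
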